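\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\circled}[1]{\textcircled{\scriptsize #1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\Fill}{Fill}
\DeclareMathOperator{\Circ}{Circ}
\DeclareMathOperator{\Flux}{Flux}
\DeclareMathOperator{\len}{len}

\title{A Sharp Threshold for Retraining on Past Data\\ in Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction, a deployed model changes the data on which its successor is trained. Retraining on the latest dataset reaches a stable model when a sensitivity ratio $\rho$ is below one. Khorsandi et al.\ proposed retraining on weighted combinations of earlier datasets and asked how far this enlarges the range of convergence. We determine the exact threshold for nonnegative weights fixed in advance. For $\chi^2$-sensitive distribution maps and losses with bounded gradients that are strongly convex in the parameters, it is $\sqrt2$. Below this value, training on all data collected so far converges to a single stable model from every initialization, even when there are infinitely many stable models. It does so almost surely with one sample per deployment. With slow forgetting, or a suitably weighted finite window, the excess risks of all deployed models have a finite sum that is bounded independently of the dimension. Above $\sqrt2$, every such schedule fails on some instance. The proof shows that retraining, which can stretch distances once $\rho>1$, still shrinks Fisher--Rao areas, and it converts this fact into a potential function. Under Wasserstein sensitivity, or when the loss is strongly convex only in the predictions, we prove that the threshold stays at one. The latter result disproves the $2/\sqrt3$ guarantee previously claimed for averaging two datasets.
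\end{abstract}

\section{Introduction}

Lenders, hospitals and schools act on predictions, and the people affected adapt. A credit score changes who applies for a loan. A dropout forecast changes who receives tutoring, and therefore who drops out. The next model is fitted to data that its predecessor helped to create.

\citet{perdomo} formalized this loop. They call a model \emph{performatively stable} if it is optimal for the distribution it induces. Their algorithm, \emph{Repeated Risk Minimization} (RRM), refits the model to the latest distribution. It is a contraction when a ratio $\rho$, which compares the response of the population with the curvature of the loss, is below one. For larger $\rho$ it can cycle forever.

A learner need not discard old data. \citet{khorsandi} introduced \emph{Affine Risk Minimizers} (ARM), which train on weighted combinations of earlier datasets, or snapshots. They asked how much this can enlarge the class of problems on which retraining converges. Their experiments favor keeping the entire history, but their analysis favors keeping two snapshots, for which they state a threshold of $2/\sqrt3$.

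The difficulty is that for every $\rho>1$ there are instances with many stable points. On these instances no retraining rule is a contraction, in any metric. We show that contraction of \emph{areas} can replace contraction of distances. Under $\chi^2$ sensitivity, the squared gains of the feedback loop in orthogonal directions sum to at most $\rho^2$. For $\rho<\sqrt2$, the loop can therefore amplify one direction, but it cannot expand a surface. A learner that changes its training data slowly then has no way to keep circulating.

\paragraph{Contributions.}
\circled{1} For $\rho<\sqrt2$, we construct a bounded potential that decreases whenever a small share of fresh data is mixed into the training distribution (Theorem~\ref{thm:potential}).
\circled{2} We deduce that training on the entire history converges to a stable point, and we give dimension-free rates for geometric forgetting and for finite windows (Theorems~\ref{thm:pool} and~\ref{thm:window}).
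\circled{3} We prove almost sure convergence with one sample per deployment (Theorem~\ref{thm:sample}).
\circled{4} We show that no predetermined nonnegative weights work beyond $\sqrt2$ (Theorem~\ref{thm:lower}).
\circled{5} We determine the threshold in the other two frameworks of Table~\ref{tab}, and we correct the two-snapshot guarantee (Theorem~\ref{thm:one}).

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Sensitivity & Strong convexity in & RRM & Best fixed schedule\\
\midrule
$\chi^2$ & parameters & $1$ & $\sqrt2$\\
$\chi^2$ & predictions & $1$ & $1$\\
Wasserstein & parameters & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{The supremum of the ratios $\rho$ for which convergence holds on all instances. The last column is proved here. The first two frameworks coincide for constant predictors.}
\label{tab}
\end{table}

\section{Related Work}

Convergence to a stable model is usually proved by contraction or strong monotonicity \citep{perdomo,mendler,brown,narang}. \citet{mofakhami} introduced $\chi^2$ sensitivity, and \citet{khorsandi} sharpened their contraction bound. \citet{hardt} analyzes retraining under structural assumptions on the distribution map. Under Wasserstein sensitivity, approximate stable points can be computed when $\rho-1$ is of the order of the target accuracy \citep{diakonikolas}, and the problem becomes PPAD-hard just beyond that range \citep{anagnostides}.

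\citet{farinaA} show that the uniform \emph{mixture} of the models produced by a no-regret learner is approximately stable at any sensitivity. This covers training on all past samples. \citet{farinaB} reduce the number of deployments and extract a single stable model when the Wasserstein ratio is at most one. Our results concern the individual deployed models at ratios above one.

For the squared loss, ARM is a mean value iteration in the sense of \citet{mann}. On an interval, averaging converges for every continuous map \citep{franks}. Closest to our technique are the extensions of Bendixson's criterion by \citet{smith} and \citet{li}, which show that bounded trajectories of smooth, finite-dimensional, area-contracting flows approach equilibria. The idea of shrinking a surface that spans a closed orbit comes from this literature, and \citet{ghosh} recently applied it to continuous best-response dynamics. For the squared loss and a smooth distribution map, these results and our bound on the gains already give convergence of the continuous-time limit. In general, however, the state of ARM is a distribution, the dynamics are only Lipschitz, and time is discrete. Area contraction alone is then insufficient, since RRM also contracts areas and can still cycle. Our additions are the use of the Fisher--Rao metric and an inequality for all closed polygons, which gives a potential with explicit constants. The step from closed paths to a potential follows \citet{rockafellar} and \citet{willems}.

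\section{Performative Stability and ARM}

Let $\Theta\subset\mathbb R^d$ be compact and convex. Deploying $\theta\in\Theta$ induces a distribution $D(\theta)$ over data points $z$. For a distribution $P$, write
\[
L_P(\theta)=\E_{z\sim P}\,\ell(\theta;z),\qquad R(P)=\argmin_{\theta\in\Theta}L_P(\theta),\qquad T(P)=D(R(P)).
\]
Thus $T$ takes a training distribution to the distribution observed after deployment. The excess risk of a model on its own data is
\[
\Gap(\theta)=L_{D(\theta)}(\theta)-\min_{\theta'\in\Theta}L_{D(\theta)}(\theta'),
\]
and $\theta$ is performatively stable if $\Gap(\theta)=0$. Starting from $\theta_0$, an ARM deploys
\begin{equation}\label{eq:arm}
\theta_{t+1}=R\Big(\sum_{i=0}^t\alpha_{t,i}D(\theta_i)\Big),\qquad \sum_{i=0}^t\alpha_{t,i}=1.
\end{equation}
A \emph{fixed schedule} is an array of nonnegative weights $\alpha_{t,i}$ chosen before any data are seen. The weights may vary arbitrarily with $t$ and may depend on $\rho$. RRM and all the averaging schemes tested by \citet{khorsandi} are fixed schedules.

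We mainly study \emph{pooling}, which stores one running mixture:
\begin{equation}\label{eq:pool}
P_1=D(\theta_0),\qquad \theta_t=R(P_t),\qquad P_{t+1}=(1-a_t)P_t+a_tD(\theta_t),\qquad a_t\in[0,1].
\end{equation}
The rates $a_t=1/(t+1)$ weight all snapshots equally. A constant rate forgets them geometrically.

\section{Improved Convergence by Pooling Old Snapshots}

We use the $\chi^2$ assumptions of \citet{mofakhami} and \citet{khorsandi}, with distances and curvature measured in the parameters.

\begin{assumption}\label{a1}
\emph{$\epsilon$-sensitivity w.r.t.\ Pearson $\chi^2$ divergence:} For all $\theta,\theta'\in\Theta$,
\[
\chi^2(D(\theta'),D(\theta))\le\epsilon\|\theta-\theta'\|^2,\qquad\text{where}\quad\chi^2(P,Q)=\int\frac{(P-Q)^2}{Q}.
\]
\end{assumption}

\begin{assumption}\label{a2}
\emph{Strong convexity:} For every $z$, the function $\ell(\cdot\,;z)$ is $\gamma$-strongly convex on $\Theta$.
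\end{assumption}

\begin{assumption}\label{a3}
\emph{Bounded gradient norm:} We have $\ell(\theta;z)=\ell_0(\theta;z)+\Psi(\theta)$, where both terms are continuously differentiable in $\theta$ and $\|\nabla_\theta\ell_0\|\le M$. The diameter of $\Theta$ is at most $2M/\gamma$.
\end{assumption}

Without a regularizer $\Psi$, the diameter bound follows from strong convexity. We then have exactly the assumptions of \citet{khorsandi} for constant predictors $f_\theta(x)=\theta$, the class used in their $\chi^2$ lower bounds. Linear predictors with a convex Lipschitz loss and a ridge penalty $\frac\gamma2\|\theta\|^2$ are also covered, since all risk minimizers lie in the ball of radius $M/\gamma$. If $\|x\|\le1$, sensitivity with respect to their predictions implies Assumption~\ref{a1}. Set
\[
\rho=\frac{\sqrt\epsilon M}{\gamma},\qquad \mu=1-\frac{\rho^2}{2},\qquad \bar a=\Big(\frac{\mu}{18}\Big)^4 .
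\]

RRM converges for $\rho<1$ (Lemma~\ref{lem:hs}a), and this is tight. Take the loss $\frac12(\theta-z)^2$ on $\Theta=[-b,b]$, with $z\in\{\pm1\}$ of mean $-\theta$. Then $\rho=(1+b)/\sqrt{1-b^2}$, which tends to one as $b\to0$, and RRM alternates between $\pm\theta_0$. If the mean is $+\theta$ instead, every model is stable.

Our central result supplies a substitute for the lost contraction. Let $\cC$ be the set of finite mixtures of the distributions $D(\theta)$, and let $r(P)=\|T(P)-P\|_1$, where $\|\cdot\|_1$ is the $L^1$ norm of densities.

\begin{theorem}[A potential for retraining]\label{thm:potential}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold with $\rho<\sqrt2$. There is a function $V:\cC\to[0,46/\mu]$ such that, for all $P,Q\in\cC$ and $0\le a\le\bar a$,
\[
V\big((1-a)P+aT(P)\big)\le V(P)-\frac a2\,r(P)^2,\qquad |V(P)-V(Q)|\le\frac{32}{\mu}\|P-Q\|_1^{1/2}.
\]
\end{theorem}

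Pooling thus obeys a descent inequality like that of gradient descent on a nonconvex objective, although the feedback need not have any symmetry. The learner never has to compute $V$.

\begin{theorem}[Pooled ARM convergence]\label{thm:pool}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold with $\rho<\sqrt2$. If $\sum_ta_t=\infty$ and $a_t\le\bar a$ for all large $t$, then from every initialization the iterates~\eqref{eq:pool} converge to a performatively stable point. In particular, this holds for equal weights on all snapshots. For a constant rate $0<a\le\bar a$,
\[
\sum_{t=1}^\infty\Gap(\theta_t)\le\frac{46M^2}{a\mu\gamma}.
\]
\end{theorem}

With a constant rate, all but $O(1/\delta)$ of the models ever deployed therefore have gap at most $\delta$, in any dimension. Equal weights require no knowledge of $\epsilon$, $M$ or $\gamma$.

\paragraph{Proof Sketch.}
Give distributions the Fisher--Rao metric $\|U\|_P^2=\int U^2/P$. A perturbation $U$ of the data moves the fitted model by at most $\gamma^{-1}\|\int\nabla\ell_0\,U\|$. By Bessel's inequality, as in the Cram\'er--Rao bound, the squares of these movements over orthonormal perturbations sum to at most $M^2/\gamma^2$. Convexity of the metric then shows that $(1-h)\,\mathrm{id}+hT$ multiplies areas by at most $1-h\mu$.

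Now span a closed curve by a surface of nearly least area, and move the surface along the field $F(P)=T(P)-P$. Its area falls at rate at least $\mu$. The moved surface, together with the strip swept out by its boundary, still spans the curve. So $\mu$ times the least area is at most the flux of $F$ across the curve. By Stokes' theorem, the same area bounds a circulation along the curve. Together these give
\[
\text{circulation}\le\frac2\mu\,\text{flux}.
\]
A pooling step is nearly parallel to $F$, so its circulation far exceeds its flux. We define $V(P)$ as the largest surplus of circulation over weighted flux along a path from $P$. It is bounded because one segment closes any path. Finally, a limit set with more than one point would contain an arc of stable points. Such an arc uses up the only noncontracting direction, so it attracts the iterates too quickly for them to travel along it. The full proofs are in Appendices~\ref{app:potential} and~\ref{app:conv}.\hfill$\square$

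\subsection{Finite Windows and Finite Samples}

A bounded number of snapshots is enough, and the number depends only on $\rho$.

\begin{theorem}[Finite-window ARM convergence]\label{thm:window}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold with $\rho<\sqrt2$. Let $0<a\le\bar a$, and let the integer $\tau$ satisfy $(1-a)^\tau\le a^2\mu/800$. With $\theta_i=\theta_0$ for $i<0$, deploy
\[
\theta_t=R\Big(\sum_{j=1}^{\tau}a(1-a)^{j-1}D(\theta_{t-j})+(1-a)^\tau D(\theta_{t-\tau})\Big),\qquad t\ge1.
\]
Then $\sum_{t\ge1}\Gap(\theta_t)\le100M^2/(a\mu\gamma)$. In particular, the iterates approach the set of stable points.
\end{theorem}

The proof is in Appendix~\ref{app:window}. Exact access to the distributions is also unnecessary.

\begin{theorem}[One sample per deployment]\label{thm:sample}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold with $\rho<\sqrt2$. In round $t$, draw one fresh point $z_t\sim D(\theta_t)$ and set $\theta_{t+1}=\argmin_{\theta\in\Theta}\sum_{i=0}^t\ell(\theta;z_i)$. Then $\theta_t$ converges almost surely to a performatively stable point.
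\end{theorem}

This is ordinary empirical risk minimization on a growing dataset. The proof is in Appendix~\ref{app:conv}. We next show that no choice of fixed weights has a larger threshold.

\section{Lower Bounds for Affine Risk Minimizers}

\begin{theorem}[Tightness of the threshold]\label{thm:lower}
For every $\rho>\sqrt2$ and every fixed schedule, there are an instance satisfying Assumptions~\ref{a1}--\ref{a3} with ratio $\rho$ and an initialization such that the iterates~\eqref{eq:arm} have $\limsup_t\Gap(\theta_t)>0$. The instance has $d=2$, the squared loss, four possible data points and a unique stable point.
\end{theorem}

Above $\sqrt2$, two directions can expand at once. The only stable point can then repel in every direction, and nonnegative weights cannot reverse the repulsion. A schedule could still be tuned to hit the stable point of one particular instance. A Baire category argument shows that it cannot succeed on all of them (Appendix~\ref{app:lower}).

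\subsection{Lower Bounds with Perdomo's and Mofakhami's Assumptions}

The same argument settles the other two frameworks. \citet{perdomo} assume $\mathcal W_1(D(\theta),D(\theta'))\le\epsilon\|\theta-\theta'\|$ and a $\gamma$-strongly convex loss whose gradient is $\beta$-Lipschitz in $z$. Their ratio is $\rho=\epsilon\beta/\gamma$. In the framework of \citet{mofakhami}, as modified by \citet{khorsandi}, the models form a compact convex class of functions $f_\theta$. Strong convexity and the gradient bound refer to the prediction $f_\theta(x)$, and $\rho=\sqrt\epsilon M/\gamma$. The distance in Assumption~\ref{a1} is replaced by the $L^2$ distance between predictors under the induced feature distribution, and these $L^2$ norms are assumed equivalent.

\begin{theorem}[No improvement in the other frameworks]\label{thm:one}
In each of these two frameworks, for every $\rho>1$ and every fixed schedule, there are an instance with ratio $\rho$ and an initialization such that $\limsup_t\Gap(\theta_t)>0$. In the second framework the feature distribution can be taken independent of the model, so all norm equivalence constants equal one.
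\end{theorem}

This contradicts Lemma~1 and Theorem~4 of \citet{khorsandi}, which assert that averaging two snapshots converges in the second framework for $\rho<2/\sqrt3$. Their proof bounds a term $n^{-3}\|f_{\theta_t}-f_{\theta_{t-n}}\|^2$ by $m_t^2/n^2$, where $m_t$ is the largest of the last $n$ step lengths. The triangle inequality gives only $m_t^2/n$. For $n=2$, this changes their factor $3/4$ to $1$. Appendix~\ref{app:lower} includes an explicit cycle with $\rho<1.11$. Their broader claim, that old snapshots enlarge the range of convergence, does hold under Assumptions~\ref{a1}--\ref{a3}, by Theorem~\ref{thm:pool}.

\section{Conclusion}

We have determined how far a fixed reweighting of past data extends the convergence of retraining in three frameworks. With $\chi^2$ sensitivity and curvature in the parameters, the threshold rises from $1$ to $\sqrt2$, and equal weights on all data attain it. In the other two frameworks it does not move. Between $1$ and $\sqrt2$, stable points need not be unique, and convergence comes from a potential created by the contraction of areas. Appendix~\ref{app:limits} lists what remains open.

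\appendix

\section{Auxiliary Lemmas and Technical Results}

Subtracting $\ell_0(\theta_0;z)$ changes neither minimizers nor gaps, so we take $\ell_0$ to be bounded. By Assumption~\ref{a1}, every $D(\theta)$ has a positive density with respect to $\nu=D(\theta_0)$. Let $\cP\supset\cC$ be the set of all probability densities with respect to $\nu$. Integrals over $z$ are taken against $\nu$, and unmarked norms and inner products of functions are those of $L^2(\nu)$. Write $TP$ for $T(P)$, and put
\[
x_P=2\sqrt P,\qquad H(P,Q)=\|x_P-x_Q\|,\qquad \|U\|_P^2=\int\frac{U^2}{P},\qquad \chi(P,Q)=\|P-Q\|_Q .
\]

\begin{lemma}[Standard comparisons]\label{lem:div}
The functions $H^2$ and $\chi^2$ are jointly convex, and
\[
\|P-Q\|_1\le H(P,Q)\le2\|P-Q\|_1^{1/2},\qquad H\le2\chi,\qquad H^2(P,Q)\le\tfrac12\big(\chi^2(P,Q)+\chi^2(Q,P)\big).
\]
\end{lemma}

\begin{proof}
Both integrands are convex. The first inequality is Cauchy--Schwarz applied to $|\sqrt P-\sqrt Q|(\sqrt P+\sqrt Q)$. For the others, write $H^2=4\int(P-Q)^2/(\sqrt P+\sqrt Q)^2$. The denominator is at least each of $|P-Q|$, $Q$ and $4\sqrt{PQ}$, and $2/\sqrt{PQ}\le1/P+1/Q$.
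\end{proof}

Define the linear map $K_P:L^2(\nu)\to\mathbb R^d$ by
\[
K_Pu=\frac{\sqrt\epsilon}{\gamma}\int\nabla\ell_0(R(P);z)\sqrt{P(z)}\,u(z)\,d\nu(z).
\]
Its Hilbert--Schmidt norm is the $L^2$ norm of its kernel, so $\|K_P\|_{\rm HS}\le\rho$.

\begin{lemma}[Gains of retraining]\label{lem:hs}
Let $P,Q\in\cP$ and $u=x_Q-x_P$.
\begin{enumerate}
\item[(a)] The $L^1$, $H$ and $\chi$ distances between $D(\theta)$ and $D(\theta')$ are at most $\sqrt\epsilon\|\theta-\theta'\|$. Also $\sqrt\epsilon\|R(P)-R(Q)\|\le\rho\|P-Q\|_1$. Hence all three distances between $TP$ and $TQ$ are at most $\rho\|P-Q\|_1$.
\item[(b)] $H(TP,TQ)\le\|K_Pu\|+\rho\|u\|^2/4$, and $P\mapsto K_P$ is continuous in Hilbert--Schmidt norm.
\item[(c)] $\Gap(R(P))\le M^2r(P)^2/(2\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from Assumption~\ref{a1} and Lemma~\ref{lem:div}. Let $\theta=R(P)$ and $\theta'=R(Q)$. Strong convexity and the two optimality conditions give
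\[
\gamma\|\theta-\theta'\|^2\le\langle\nabla L_Q(\theta)-\nabla L_Q(\theta'),\theta-\theta'\rangle\le\langle\nabla L_Q(\theta)-\nabla L_P(\theta),\theta-\theta'\rangle .
\]
Thus $\gamma\|\theta-\theta'\|\le\|\int\nabla\ell_0(\theta;z)(Q-P)\|$, which proves (a). Substituting $Q-P=\sqrt P\,u+u^2/4$ gives the inequality in (b). The kernel of $K_P$ varies continuously in $L^2$, by continuity of $R$ and $\nabla\ell_0$ and dominated convergence. For (c), optimality of $\theta$ for $P$ gives, for all $\theta''\in\Theta$,
\[
L_{TP}(\theta'')-L_{TP}(\theta)\ge\langle\nabla L_{TP}(\theta)-\nabla L_P(\theta),\theta''-\theta\rangle+\frac\gamma2\|\theta''-\theta\|^2\ge-\frac{M^2r(P)^2}{2\gamma}.\qedhere
\]
\end{proof}

\begin{lemma}[Segments]\label{lem:seg}
Let $P,Q\in\cC$, $U=Q-P$ and $c_s=P+sU$ for $s\in[0,1]$. Then $\chi(P,Q)\le2\rho$. The curve $s\mapsto x_{c_s}$ is continuously differentiable, with derivative $U/\sqrt{c_s}$ and speed $\|U\|_{c_s}\le\max\{\chi(P,Q),\chi(Q,P)\}$. Its length satisfies $\len[P,Q]\le(8\|U\|_1)^{1/2}$.
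\end{lemma}

\begin{proof}
Joint convexity gives $\chi^2(P,Q)\le\epsilon\,\mathrm{diam}(\Theta)^2\le4\rho^2$. The pointwise derivative is dominated by $|U|/\sqrt{\min(P,Q)}\in L^2$, so it is also a continuous derivative in $L^2$. The speed bound follows from convexity of $1/x$. Finally, $c_s\ge\min(s,1-s)|U|$, so $\|U\|_{c_s}^2\le\|U\|_1/\min(s,1-s)$. Take square roots and integrate.
\end{proof}

\section{Proof of Theorem~\ref{thm:potential}}\label{app:potential}

Write $\Phi_hP=(1-h)P+hTP$. For $u,v\in L^2(\nu)$, let $|u\wedge v|=(\|u\|^2\|v\|^2-\langle u,v\rangle^2)^{1/2}$ be the area of the parallelogram they span. For a polygonal path $c(\sigma)$ in $\cC$, put $x=x_c$ and $y=x_{Tc}$, and define
\[
\Circ(c)=\int\langle y,\dot x\rangle\,d\sigma,\qquad
\Flux(c)=\int\Big|\frac{Tc-c}{\sqrt c}\wedge\dot x\Big|\,d\sigma,\qquad
J(c)=\Circ(c)-\frac2\mu\Flux(c).
\]
These quantities are finite by Lemma~\ref{lem:seg}. They are unchanged by increasing reparametrization and are additive under concatenation.

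A \emph{disc} is a Lipschitz map $S$ from the closed planar unit disc to $(\cP,H)$. Lipschitz maps from a planar domain to a Hilbert space are differentiable almost everywhere \citep[Chapter~6]{bl}, so we can define $\Area(S)=\int|\partial_1x_S\wedge\partial_2x_S|$. For a closed polygon $c$, let $\Fill(c)$ be the infimum of the areas of discs with boundary $c$. This is finite. Indeed, cone $x_c$ linearly to one of its points and rescale to norm $2$. The rescaling is Lipschitz because a convex combination of two nonnegative functions of norm $2$ has norm at least $\sqrt2$.

\begin{lemma}[Area contraction]\label{lem:area}
For every disc $S$ and $h\in[0,1]$, we have $\Area(\Phi_h\circ S)\le(1-h\mu)\Area(S)$. For every closed polygon $c$ in $\cC$, we have $\Circ(c)\le2\Fill(c)$.
\end{lemma}

\begin{proof}
Let $x=x_S$, $y=x_{T\circ S}$ and $x^h=x_{\Phi_h\circ S}$. Joint convexity gives
\begin{equation}\label{eq:convex}
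H^2(\Phi_hP,\Phi_hQ)\le(1-h)H^2(P,Q)+hH^2(TP,TQ).
\end{equation}
With Lemma~\ref{lem:hs}a, this shows that all three maps are Lipschitz. Consider a point where they are differentiable, and let $P$ be the value of $S$ there. Lemma~\ref{lem:hs}b and~\eqref{eq:convex} give, for every $v\in\mathbb R^2$,
\[
\|\partial_vy\|\le\|K_P\partial_vx\|,\qquad \|\partial_vx^h\|^2\le(1-h)\|\partial_vx\|^2+h\|\partial_vy\|^2 .
\]
We claim that
\begin{equation}\label{eq:pointwise}
\begin{aligned}
|\partial_1x^h\wedge\partial_2x^h|&\le(1-h\mu)\,|\partial_1x\wedge\partial_2x|,\\
|\langle\partial_1y,\partial_2x\rangle-\langle\partial_2y,\partial_1x\rangle|&\le2\,|\partial_1x\wedge\partial_2x|.
\end{aligned}
\end{equation}
A linear change of coordinates in the plane multiplies all four sides by the same factor. If $\partial_vx=0$ for some $v\ne0$, then $\partial_vy=\partial_vx^h=0$, and all sides vanish. Otherwise we may take $\partial_1x,\partial_2x$ to be orthonormal. Then
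\[
\|\partial_1y\|^2+\|\partial_2y\|^2\le\|K_P\|_{\rm HS}^2\le\rho^2 .
\]
The first left side in~\eqref{eq:pointwise} is at most $\frac12(\|\partial_1x^h\|^2+\|\partial_2x^h\|^2)\le1-h+h\rho^2/2=1-h\mu$. The second is at most $\|\partial_1y\|+\|\partial_2y\|\le\sqrt2\rho\le2$. This proves the claim.

Integrating the first inequality gives area contraction. If $S$ has boundary $c$, Stokes' formula gives
\[
\Circ(c)=\int\big(\langle\partial_1y,\partial_2x\rangle-\langle\partial_2y,\partial_1x\rangle\big).
\]
To see this, apply $\oint f\,dg=\int df\wedge dg$, valid for real Lipschitz functions, to each coordinate in an orthonormal basis of the separable space spanned by the images. Then sum by dominated convergence. The second inequality now gives $\Circ(c)\le2\Area(S)$.
\end{proof}

\begin{lemma}[Circulation is bounded by flux]\label{lem:closed}
Every closed polygon $c$ in $\cC$ satisfies $\mu\Fill(c)\le\Flux(c)$. Consequently $J(c)\le0$.
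\end{lemma}

\begin{proof}
Let $h\le1/2$, and consider the annulus $A_h:(s,\sigma)\mapsto\Phi_sc(\sigma)$ for $0\le s\le h$. It is Lipschitz in $\sigma$ by~\eqref{eq:convex}, and in $s$ by Lemma~\ref{lem:seg}. If $S$ has boundary $c$, gluing $A_h$ to $\Phi_h\circ S$ gives another disc with boundary $c$. Taking the infimum over $S$,
\begin{equation}\label{eq:glue}
\Fill(c)\le(1-h\mu)\Fill(c)+\Area(A_h).
\end{equation}
Put $X=x_{A_h}$, so that $X^2=(1-s)x^2+sy^2$ with $x=x_c$ and $y=x_{Tc}$. Squaring is a smooth map from $L^2$ to $L^1$, and $X>0$. So for almost every $(s,\sigma)$,
\[
\partial_sX=\frac{Tc-c}{\sqrt{\Phi_sc}},\qquad \partial_\sigma X=\frac{(1-s)x\dot x+sy\dot y}{X}.
\]
The right sides are dominated by $\sqrt2\,|Tc-c|/\sqrt c$ and $|\dot x|+|\dot y|$, whose $L^2$ norms are bounded uniformly in $\sigma$. As $s\to0$, they converge pointwise, and hence in $L^2$, to $(Tc-c)/\sqrt c$ and $\dot x$. Therefore $\Area(A_h)/h\to\Flux(c)$ as $h\to0$. Combine this with~\eqref{eq:glue} and Lemma~\ref{lem:area}.
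\end{proof}

\begin{lemma}[One pooling step]\label{lem:edge}
For $P\in\cC$ and $0\le a\le\bar a$, the segment from $P$ to $\Phi_aP$ has $J\ge a\,r(P)^2/2$.
\end{lemma}

\begin{proof}
Put $E=TP$, $U=E-P$ and $r=\|U\|_1$. For $0<s\le a$, let $c=P+sU$ and $v=\|U\|_c=\|\dot x\|$. Note that $s\le1/4$, $c\ge sE$ and $E-c=(1-s)U$. Since $\int U=0$,
\[
w:=\langle x_E,\dot x\rangle=2\int\big(\sqrt{E/c}-1\big)U=2(1-s)\int\frac{U^2}{c+\sqrt{cE}} .
\]
The denominator has integral at most $2$, so Cauchy--Schwarz gives $w\ge\frac34r^2$. The denominator is also at most $(1+s^{-1/2})c\le\frac32s^{-1/2}c$, so $w\ge\sqrt s\,v^2$. Multiplying these bounds and using $\rho<\sqrt2$ gives
\[
\rho\,rv\le2s^{-1/4}w .
\]
By Lemma~\ref{lem:hs}a, both $H(Tc,E)$ and $\|Tc-E\|_E$ are at most $\rho sr$. The circulation integrand is therefore at least $w-\rho srv$. In the flux, the term $E-c$ is parallel to $U$ and drops out. The flux integrand is thus at most
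\[
\|Tc-E\|_c\,v\le s^{-1/2}\|Tc-E\|_E\,v\le\rho\sqrt s\,rv .
\]
Hence the integrand of $J$ is at least
\[
w-\frac3\mu\sqrt s\,\rho\,rv\ge\Big(1-\frac{6s^{1/4}}{\mu}\Big)w\ge\frac23w\ge\frac{r^2}{2}.\qedhere
\]
\end{proof}

\paragraph{Construction of the potential.}
Since $\|x\|=2$ along any path, $\langle y,\dot x\rangle=\langle y-x,\dot x\rangle$. Using $H\le2\chi$ and Lemma~\ref{lem:seg}, every segment in $\cC$ therefore satisfies
\begin{equation}\label{eq:jump}
|J([P,Q])|\le\frac4\mu\,\len[P,Q]\sup_{c\in[P,Q]}\chi(Tc,c)\le\frac{32}{\mu}\|P-Q\|_1^{1/2}\le\frac{46}{\mu}.
\end{equation}
Let $V(P)$ be the supremum of $J$ over polygonal paths in $\cC$ that start at $P$. The constant path gives $V\ge0$. Closing a path by one segment, Lemma~\ref{lem:closed} and~\eqref{eq:jump} give $V\le46/\mu$. Concatenation gives
\begin{equation}\label{eq:concat}
V(Q)\le V(P)-J([P,Q]).
\end{equation}
Lemma~\ref{lem:edge} now gives the descent inequality, and~\eqref{eq:jump} gives the continuity bound.\hfill$\square$

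\section{Proof of Theorems~\ref{thm:pool} and~\ref{thm:sample}}\label{app:conv}

Both convergence statements follow from one deterministic lemma that allows inexact retraining.

\begin{lemma}[Inexact pooling]\label{lem:inexact}
Under the hypotheses of Theorem~\ref{thm:pool}, let $P_1\in\cC$ and $P_{t+1}=(1-a_t)P_t+a_tD(\theta_t)$. Suppose that, for some $C,\lambda>0$,
\[
\sqrt\epsilon\,\|\theta_t-R(P_t)\|\le\delta_t:=C\exp\Big(-\lambda\sum_{i<t}a_i\Big).
\]
Then $\theta_t$ converges to a performatively stable point.
\end{lemma}

\begin{proof}
\emph{Step 1: the residual vanishes.} We compare with exact runs over blocks, as is customary in stochastic approximation \citep{benaim}. From a time after which $a_t\le\bar a$, divide the rounds into blocks $[t_k,t_{k+1})$ on each of which $\sum a_t\in[1,2]$. In block $k$, start from $Q_{t_k}=P_{t_k}$ and set $Q_{t+1}=\Phi_{a_t}Q_t$. By Lemma~\ref{lem:hs}a,
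\[
\|P_{t+1}-Q_{t+1}\|_1\le(1+a_t)\|P_t-Q_t\|_1+a_t\delta_t .
\]
The two runs therefore stay within $15\delta_{t_k}$ of each other up to time $t_{k+1}$. Theorem~\ref{thm:potential} gives
\[
V(P_{t_{k+1}})\le V(P_{t_k})-\frac12\sum_{t_k\le t<t_{k+1}}a_t\,r(Q_t)^2+\frac{32}{\mu}(15\delta_{t_k})^{1/2}.
\]
The numbers $\delta_{t_k}$ decay geometrically, $V$ is bounded, and $r$ is $3$-Lipschitz in $L^1$. It follows that $\sum_ta_t\,r(P_t)^2<\infty$.

We also have $|r(P_{t+1})-r(P_t)|\le6a_t$. If $r(P_t)\ge\eta$, then $r\ge\eta/2$ on a run of rounds starting at $t$ whose rates sum to at least $\eta/12$. These rounds contribute at least $\eta^3/48$ to the tail of the series. Hence $r(P_t)\to0$.

The set $\cC$ is the convex hull of a compact subset of $L^1$, so it has compact closure. Moreover $\|P_{t+1}-P_t\|_1\le r(P_t)+\delta_t\to0$. The limit set $\mathcal L$ of $(P_t)$ is thus a nonempty compact connected set of fixed points of $T$. By Lemma~\ref{lem:div}, $H$ and $L^1$ define the same topology. Suppose, for a contradiction, that $\mathcal L$ has more than one point.

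\emph{Step 2: $\mathcal L$ contains an arc.} Fix $P^*\in\mathcal L$. Let $\sigma_1\ge\sigma_2\ge0$ be the two largest singular values of $K_{P^*}$, and let $\xi$ be a unit right singular vector for $\sigma_1$. Decompose $u=u_1\xi+u_\perp$ with $u_\perp\perp\xi$, and call $u$ \emph{steep} if $|u_1|\le\|u_\perp\|$. For steep $u$,
\[
\|K_{P^*}u\|^2\le\sigma_1^2u_1^2+\sigma_2^2\|u_\perp\|^2\le\frac{\sigma_1^2+\sigma_2^2}{2}\|u\|^2\le\frac{\rho^2}{2}\|u\|^2 .
\]
Fix $q\in(\rho/\sqrt2,1)$. By Lemma~\ref{lem:hs}b, there is an open neighborhood $N$ of $P^*$ such that
\begin{equation}\label{eq:steep}
H(TP,TQ)\le qH(P,Q)\qquad\text{whenever }P,Q\in N\text{ and }x_P-x_Q\text{ is steep}.
\end{equation}
In particular, distinct fixed points in $N$ never have a steep difference.

In a compact connected metric space with more than one point, every nonempty open set contains a compact connected set with more than one point \citep[Chapter~5]{nadler}. Choose such a set $\Gamma\subset\mathcal L\cap N$. The coordinate $\langle x_Q,\xi\rangle$ is injective on $\Gamma$, and its image is a nontrivial interval. In square-root coordinates, $\Gamma$ is the graph of a $1$-Lipschitz map from this interval to $\xi^\perp$.

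\emph{Step 3: the arc traps the iterates.} Choose $Q^*\in\Gamma$ that is not an endpoint. Choose a neighborhood $N'\subset N$ of $Q^*$ so small that no point of $N'$ has an endpoint as an $H$-nearest point of $\Gamma$. For $P\in N'$, let $Q\in\Gamma$ be a nearest point and put $u=x_P-x_Q$. For each small $h>0$, the graph contains points $x_Q\pm h\xi+w_\pm$ with $w_\pm\perp\xi$ and $\|w_\pm\|\le h$. They are no closer to $x_P$ than $x_Q$ is, so $\langle u,\pm h\xi+w_\pm\rangle\le h^2$. This gives $|u_1|\le\|u_\perp\|+h$. Letting $h\to0$ shows that $u$ is steep.

Let $d_t$ be the $H$-distance from $P_t$ to $\Gamma$. If $P_t\in N'$ and $Q$ is a nearest point, then~\eqref{eq:steep} gives $H(D(\theta_t),Q)\le qd_t+\delta_t$. By convexity of $H^2$ and the triangle inequality,
\begin{gather*}
d_{t+1}^2\le(1-a_t)d_t^2+a_t(qd_t+\delta_t)^2\le\big(1-(1-q)a_t\big)d_t^2+\frac{a_t\delta_t^2}{1-q},\\
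\|P_{t+1}-P_t\|_1\le a_t(2d_t+\delta_t).
\end{gather*}
Decreasing $\lambda$ preserves the hypothesis, so assume $\lambda\le\min\{1/2,1-q\}$. Then $\delta_{t+1}^2\le(1-\lambda a_t)\delta_t^2$. Define $Z_t\ge0$ by $Z_t^2=d_t^2+2\delta_t^2/(\lambda(1-q))$. Whenever $P_t\in N'$, we obtain $Z_{t+1}^2\le(1-\lambda a_t/2)Z_t^2$, and hence
\[
\|P_{t+1}-P_t\|_1\le3a_tZ_t\le\frac{12}{\lambda}(Z_t-Z_{t+1}).
\]
Since $Q^*$ is a limit point, there are times at which $\|P_t-Q^*\|_1$ and $Z_t$ are both arbitrarily small. From such a time, the telescoping bound shows that the sequence never leaves $N'$ and has finite length. It therefore converges, a contradiction.

Thus $P_t$ converges to a fixed point $P_\infty$ of $T$. Then $\theta_t\to R(P_\infty)$, which is stable because $D(R(P_\infty))=P_\infty$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:pool}.}
Convergence follows from Lemma~\ref{lem:inexact}. For a constant rate, summing the descent inequality gives $\sum_tr(P_t)^2\le92/(a\mu)$. Apply Lemma~\ref{lem:hs}c.\hfill$\square$

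\paragraph{Proof of Theorem~\ref{thm:sample}.}
Let $P_t=\frac1t\sum_{i<t}D(\theta_i)$, which obeys the pooling recursion with $a_t=1/(t+1)$. Put
\[
\Delta_t(\theta)=\frac1t\sum_{i<t}\Big(\ell_0(\theta;z_i)-\E_{z\sim D(\theta_i)}\ell_0(\theta;z)\Big).
\]
For fixed $\theta$, this is an average of bounded martingale differences. It is also $2M$-Lipschitz in $\theta$. Azuma's inequality on a $1/t$-net of $\Theta$, which has $O(t^d)$ points, and the Borel--Cantelli lemma give $\sup_\theta|\Delta_t(\theta)|=O(\sqrt{\log t/t})$ almost surely. Since $\theta_t$ minimizes $L_{P_t}+\Delta_t$,
\[
\frac\gamma2\|\theta_t-R(P_t)\|^2\le L_{P_t}(\theta_t)-L_{P_t}(R(P_t))\le2\sup_\theta|\Delta_t(\theta)|.
\]
So $\|\theta_t-R(P_t)\|=O(t^{-1/5})$ almost surely. As $\sum_{1\le i<t}a_i\le\log t$, Lemma~\ref{lem:inexact} applies to almost every sample path, with $\lambda=1/5$ and a path-dependent $C$.\hfill$\square$

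\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

Write $D_t=D(\theta_t)$ and $\eta=(1-a)^\tau$. Define the untruncated pool by $P_t=D_0$ for $t\le1$ and $P_{t+1}=(1-a)P_t+aD_t$. Unrolling $\tau$ steps shows that $\theta_t$ is trained on
\[
\widetilde P_t=P_t+\eta(D_{t-\tau}-P_{t-\tau}).
\]
Put $r_t=r(P_t)$, $u_t=\|D_t-P_t\|_1$ and $\delta_t=\sqrt\epsilon\|\theta_t-R(P_t)\|$. Then $u_t=0$ for $t\le0$. For $t\ge1$, Lemma~\ref{lem:hs}a gives $u_t\le r_t+\delta_t$ and $\delta_t\le2\eta u_{t-\tau}$. Fix $n$, and let $|\cdot|$ denote the Euclidean norm of a sequence over $1\le t\le n$. Since $\eta\le1/800$,
\begin{equation}\label{eq:err}
|\delta|\le4\eta|r|,\qquad |u|\le(1+4\eta)|r| .
\end{equation}

We bound the change of $V$ along the segment from $\Phi_aP_t$ to $P_{t+1}$. Its points have the form $c=(1-a)P_t+aE$ with $E\in[TP_t,D_t]$. Since $c\ge aE$, its speed is at most $\sqrt a\,\|D_t-TP_t\|_E\le\delta_t$, by Lemma~\ref{lem:seg}. So its length is at most $\delta_t$.

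Write $P_t=\sum_{i=0}^{t-1}p_{t,i}D_i$ with the pooling weights, and set $m_t^2=\epsilon\sum_ip_{t,i}\|\theta_i-R(P_t)\|^2$. Each $c$ on the segment equals $\E D(\vartheta)$ for a random model $\vartheta$. With probability $1-a$ this model is drawn according to $p_t$, and otherwise it is $R(P_t)$ or $\theta_t$. Also $\|c-P_t\|_1\le a(r_t+\delta_t)$. Convexity of $\chi^2$ and Minkowski's inequality give
\[
\chi(Tc,c)\le\big(\epsilon\,\E\|\vartheta-R(c)\|^2\big)^{1/2}\le\big((1-a)m_t^2+a\delta_t^2\big)^{1/2}+\rho a(r_t+\delta_t)\le k_t,
\]
where $k_t=\sqrt{1-a}\,m_t+r_t+2\delta_t$. At $c=P_{t+1}$, the second expression equals $m_{t+1}$, so $m_{t+1}\le k_t$. Since $m_1\le2\rho\le3$, we obtain $|k|\le\sqrt{1-a}\,(3+|k|)+3|r|$. Therefore $|k|\le6(1+|r|)/a$.

By Theorem~\ref{thm:potential}, \eqref{eq:jump} and~\eqref{eq:concat}, we have $V(P_{t+1})\le V(P_t)-\frac a2r_t^2+\frac4\mu\delta_tk_t$. Summing and using~\eqref{eq:err},
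\[
\frac a2|r|^2\le\frac{46}{\mu}+\frac{96\eta}{a\mu}|r|(1+|r|)\le\frac{46}{\mu}+\frac a8\big(1+2|r|^2\big).
\]
Hence $|r|^2\le188/(a\mu)$. Finally, $r(\widetilde P_t)=\|D_t-\widetilde P_t\|_1\le u_t+\eta u_{t-\tau}$, so
\[
\sum_{t=1}^nr(\widetilde P_t)^2\le(1+\eta)^2(1+4\eta)^2|r|^2\le\frac{200}{a\mu}.
\]
Apply Lemma~\ref{lem:hs}c and let $n\to\infty$. The last assertion follows because $\Gap$ is continuous and $\Theta$ is compact.\hfill$\square$

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:one}}\label{app:lower}

Identify $\mathbb R^2$ with $\mathbb C$, and let $B$ be the closed unit disc.

\begin{lemma}[Planar obstruction]\label{lem:planar}
For every $L>1$ and every fixed schedule, there are an $L$-Lipschitz map $G:B\to B$, whose only fixed point is $0$, and a point $\theta_0\in B$ such that the sequence $\theta_{t+1}=\sum_{i\le t}\alpha_{t,i}G(\theta_i)$ does not converge to $0$.
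\end{lemma}

\begin{proof}
Choose $0<\eta\le1/7$ with $1+11\eta<L$, and put $\lambda=1+\eta$. Let $\varphi$ equal $0$ on $[0,1/2]$, equal $1$ on $[3/4,1]$, and be linear in between. Define
\[
G_0(\theta)=\big(1+\eta e^{i\pi\varphi(|\theta|)}\big)\theta .
\]
Its Lipschitz constant is at most $1+(1+3\pi)\eta<L$. It satisfies $|G_0|\le1-\eta$ and $|G_0(\theta)-\theta|=\eta|\theta|$, and it equals $\lambda\theta$ on $\frac12B$.

Let $\mathcal G$ consist of the $L$-Lipschitz maps on $B$ that equal $G_0$ on $\frac12B$ and are within $\eta/4$ of $G_0$ everywhere. This set is convex and complete in the uniform norm. Each of its members maps $B$ into $B$ and has $0$ as its only fixed point.

Suppose that $\theta_t\to0$ for every $(G,\theta_0)\in\mathcal G\times B$. Each $\theta_t$ depends continuously on this pair. The closed sets
\[
\mathcal F_n=\{(G,\theta_0):|\theta_t|\le1/2\text{ for all }t\ge n\}
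\]
therefore cover $\mathcal G\times B$. By Baire's theorem, some $\mathcal F_n$ contains a nonempty open set $\mathcal O$. Choose $(G,\theta_0)\in\mathcal O$ with $|\theta_0|<1$. After moving $G$ slightly toward $G_0$, we may assume that its Lipschitz constant $L'$ is below $L$ and that $\|G-G_0\|_\infty<\eta/4$.

We now give $G$ the derivative $\lambda I$ near each of $\theta_0,\dots,\theta_{n-1}$. Around each distinct point $p$ of this list, in disjoint small balls, replace $G$ by
\[
G(\theta)+\psi(|\theta-p|)\big(G(p)+\lambda(\theta-p)-G(\theta)\big).
\]
Here $\psi$ takes values in $[0,1]$, equals $1$ near $0$, vanishes beyond the radius of the ball, and satisfies $|s\psi'(s)|\le\kappa$. A cutoff that is piecewise linear in $\log s$ achieves this for any $\kappa>0$ and any radius. The new Lipschitz constant is at most $\max\{L',\lambda\}+\kappa(L'+\lambda)$, which is below $L$ for small $\kappa$. The map is unchanged on $\frac12B$: the correction vanishes there if $p\in\frac12B$, and otherwise we take the ball to avoid $\frac12B$. For small radii the new pair still lies in $\mathcal O$, and its orbit is the same as before.

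Start a second orbit at $\theta_0'=\theta_0+h$, where $h\ne0$ is small enough that the pair remains in $\mathcal O$. Define $k_0=1$ and $k_{t+1}=\lambda\sum_{i\le t}\alpha_{t,i}k_i$. The weights are nonnegative and sum to one, so $k_t\ge1$ for all $t$. We claim that $\theta_t'=\theta_t+hk_t$. This follows by induction from the identity $G(\theta_t')-G(\theta_t)=\lambda(\theta_t'-\theta_t)$. For $t<n$, the identity holds by the modification if $h$ is small. For $t\ge n$, it holds because both orbits lie in $\frac12B$. Hence $|\theta_t'-\theta_t|\ge|h|$ for all $t$, and the two orbits cannot both tend to $0$.
\end{proof}

Rescale the map of Lemma~\ref{lem:planar} to $\Theta=bB$, where $0<b<1/2$. In each of the following instances, the risk minimizer for $\sum_i\alpha_{t,i}D(\theta_i)$ is $\sum_i\alpha_{t,i}G(\theta_i)$, and $\Gap(\theta)$ is a positive multiple of $|G(\theta)-\theta|^2$. By compactness, the gap along the orbit of the lemma does not tend to zero. It remains to compute the ratios. Since $\epsilon$ can always be increased, their limits as $L\to1$ and $b\to0$ suffice.

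\paragraph{Assumptions~\ref{a1}--\ref{a3}.}
Take $\ell(\theta;z)=\frac12\|\theta-z\|^2$, so that $\gamma=1$ and $M=1+b$. Let $D(\theta)$ give mass $\frac14(1+2\langle G(\theta),z\rangle)$ to each $z\in\{\pm e_1,\pm e_2\}$. Its mean is $G(\theta)$, and
\[
\chi^2(D(\theta'),D(\theta))\le\frac{2\|G(\theta')-G(\theta)\|^2}{1-2b}.
\]
Thus $\rho=\sqrt2\,L(1+b)/\sqrt{1-2b}\to\sqrt2$. This proves Theorem~\ref{thm:lower}.

\paragraph{Wasserstein sensitivity.}
Keep the same loss and let $D(\theta)$ be the point mass at $G(\theta)$. Then $\beta=\gamma=1$ and $\rho=L\to1$.

\paragraph{Strong convexity in the predictions.}
Let $x$ be uniform on $\{1,2\}$, and let $f_\theta(x)$ be the $x$-th coordinate of $\theta$. Let $y\in\{\pm1\}$ have conditional mean $G_x(\theta)$, the $x$-th coordinate of $G(\theta)$. The loss $\frac12(f_\theta(x)-y)^2$ has $\gamma=1$ and $M=1+b$, and
\[
\chi^2(D(\theta'),D(\theta))=\frac12\sum_{x=1}^2\frac{(G_x(\theta')-G_x(\theta))^2}{1-G_x(\theta)^2}\le\frac{L^2}{1-b^2}\,\E_x\big(f_{\theta'}(x)-f_\theta(x)\big)^2 .
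\]
Thus $\rho=L(1+b)/\sqrt{1-b^2}\to1$. This completes the proof of Theorem~\ref{thm:one}.\hfill$\square$

\paragraph{An explicit cycle for two snapshots.}
In the last construction, take $b=0.02$ and $\zeta=e^{i\pi/4}$. Let $G(\theta)$ be the projection of $2\zeta^2\theta/(1+\zeta)$ onto $\Theta$. Then $L=1/\cos(\pi/8)$ and $\rho<1.11<2/\sqrt3$. The sequence $\theta_t=\frac b2\zeta^t$ solves $\theta_{t+1}=\frac12\big(G(\theta_t)+G(\theta_{t-1})\big)$ and has period eight.

\section{Limitations}\label{app:limits}

The critical case $\rho=\sqrt2$ is not decided. The lower bounds cover all fixed nonnegative schedules, but not negative weights or weights chosen from the data. The positive results cover pooling and its truncation. We do not determine the threshold of equally weighted finite windows, including two snapshots, under Assumptions~\ref{a1}--\ref{a3}. The constants in $\bar a$ and $\tau$ are conservative and are not meant as tuning advice. Finally, Theorem~\ref{thm:sample} is asymptotic and gives no finite-sample rate.

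\end{document}
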